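\documentclass{amsart}

\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\O}{\Omega}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title[The lower Khintchine inequality with a weight]
{The best constant in a lower Khintchine inequality with a weight for $0<p\leq 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $0<p\leq 1$ we determine the best constant in the lower Khintchine
inequality with a weight $w$, when the weight is measured by the $L^p$-norm of
the smaller half of its values. The constant changes form at $p=2\log_2(4/3)$,
and up to this exponent the estimate is optimal for each prescribed distribution
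of $|w|$. For every $p>0$ we find the limit of the best constant as
$\P(w\neq 0)$ decreases to $1/2$.
\end{abstract}

\maketitle

Throughout, $(r_n)_{n\geq 1}$ are independent symmetric signs on a probability
space $(\O,\mathcal A,\P)$, and $\|\cdot\|_p$ is the (quasi-)norm of $L^p(\O)$.
For a real sequence $x\in\ell^2$ put $\|x\|=(\sum_n x_n^2)^{1/2}$ and
$\xi=\sum_n r_nx_n$. A weight is any random variable $w:\O\to\R$, and $w^*$ is the
nonincreasing rearrangement of $|w|$ on $(0,1)$. We look for the largest $K$ such
that
\begin{equation}\label{eq:main}
\|w\xi\|_p^p\ \geq\ K\,\|x\|^p\int_{1/2}^1 w^*(t)^p\,dt
\qquad\text{for all } x\in\ell^2 .
\end{equation}
The integral is positive exactly when $\P(w\neq0)>1/2$. Set
$p_*=2\log_2(4/3)=0.8300\ldots$

\begin{theorem}\label{thm:main}
Let $0<p\leq 1$. The largest constant $K$ for which \eqref{eq:main} holds for all
weights $w$ is
\[
K_p=\min\Big\{2^{p/2},\frac43\Big\}=
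\begin{cases}2^{p/2}, & 0<p\leq p_*,\\ 4/3, & p_*\leq p\leq 1.\end{cases}
\]
If $p\leq p_*$, then for each prescribed $w^*$ there is a weight with this
rearrangement for which equality holds with $\xi=r_1+r_2$.
\end{theorem}

Close to the threshold $1/2$ the constant $2^{p/2}$ is the right one for all
exponents, exactly if $p\leq1$ and in the limit if $p>1$.

\begin{theorem}\label{thm:near}
Let $0<p<\infty$. If $p\leq1$ let $K=2^{p/2}$, and if $p>1$ let $0<K<2^{p/2}$.
There is a $\delta=\delta(p,K)>0$ such that \eqref{eq:main} holds for all $w$ with
$\P(w\neq0)\leq\frac12+\delta$. No such $\delta$ exists for $K>2^{p/2}$.
\end{theorem}

Veraar \cite{Ver} proved that $\|w\xi\|_p$ is equivalent to $\|x\|$ if $w\in L^q$
for some $q>p$ and $\P(w\neq0)>2/3$. He noted that $2/3$ can be lowered to about
$0.517$, and that the lower estimate can fail when $\P(w\neq 0)=1/2$. Astashkin
and Curbera \cite{AC} relaxed the assumptions on $w$ and treated rearrangement
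invariant norms; see also \cite{Ast14,Ast17}. These papers are concerned with the
existence of the constants. We claim no novelty for the threshold $1/2$ itself.
Indeed, Hollom and Portier \cite{HP} proved the sharp bound
$\P(|\xi|\geq\|x\|/\sqrt7)\geq1/2$, and by \eqref{eq:layer} below this gives
\eqref{eq:main} with $K=7^{-p/2}$. For $p=1$ that is $0.377\ldots$, against the
optimal $4/3$. As far as we know, no optimal constant had been found for general
weights. For $w\equiv1$ and $p\leq p_*$, Theorem \ref{thm:main} is Haagerup's sharp
inequality $\|\xi\|_p\geq2^{1/2-1/p}\|x\|$ \cite{Haag}. Without a weight $r_1+r_2$
stays extremal up to $p=1.847\ldots$, whereas in \eqref{eq:main} it is overtaken
at $p_*$ by $r_1+r_2+r_3+r_4$.

Theorem \ref{thm:main} rests on the following estimate for truncated moments.

\begin{proposition}\label{prop:trunc}
Let $p_*\leq p\leq1$ and $\psi(t)=(1-\frac34|t|^p)_+$. If $\|x\|=1$, then
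$\E\psi(\xi)\leq\frac12$.
\end{proposition}

Until the proposition is proved we fix $p\in[p_*,1]$ and write $q=p/2$, so that
$0.415<q\leq\frac12$. On $[0,\infty)$ the function $\psi$ is convex and
nonincreasing, with $\psi(0)=1$, $\psi(1)=\frac14$ and $\psi(\sqrt2)=0$. Since
$1-\psi$ is subadditive,
\begin{equation}\label{eq:sub}
\psi(a)+\psi(b)\leq1+\psi(a+b),\qquad a,b\in\R.
\end{equation}

We start with the Fourier method of Haagerup \cite{Haag}, applied to $\psi$ in
place of $|t|^p$. By P\'olya's criterion \cite[Chapter XV]{Feller}, an even
continuous function which equals $1$ at $0$, is convex on $[0,\infty)$ and vanishes
at infinity is a characteristic function. Thus $\psi(t)=\int\cos(tu)\,d\mu(u)$ for
a probability measure $\mu$. For $s\geq2$ we have the classical, absolutely
convergent expansion $|\cos v|^s=\sum_{k\in\Z}c_k(s)\cos(2kv)$, where $c_{-k}=c_k$
and
\[
c_0(s)=\frac{\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2+1)},\qquad
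c_k(s)=\frac{s/2-k+1}{s/2+k}\,c_{k-1}(s)\quad(k\geq1).
\]
Define
\[
F(s)=\int|\cos(u/\sqrt s)|^s\,d\mu(u)=\sum_{k\in\Z}c_k(s)\,\psi(2k/\sqrt s).
\]
If $\xi=\sum_{n\leq N}r_nx_n$ with $0<x_n\leq1/\sqrt2$ and $\|x\|=1$, then
H\"older's inequality with the exponents $x_n^{-2}$ yields
\begin{equation}\label{eq:holder}
\E\psi(\xi)=\int\prod_{n\leq N}\cos(x_nu)\,d\mu(u)
\leq\prod_{n\leq N}F(x_n^{-2})^{x_n^2}.
\end{equation}
This does not finish the proof, because $F$ can exceed $1/2$. We shall show that
the small coefficients compensate for the excess, unless two or three coefficients
carry most of the variance. Those cases are treated directly.

The integral formula for $\Gamma'/\Gamma$ and the bound $1+v\geq2\sqrt v$ give
\begin{equation}\label{eq:c0der}
\begin{split}
(\log c_0)'(s)&=-\int_0^1\frac{v^s}{1+v}\,dv,\\
(\log c_0)''(s)&=\int_0^1\frac{v^s\log(1/v)}{1+v}\,dv\leq\frac1{2(s+\frac12)^2}.
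\end{split}
\end{equation}
Hence $\log\big(c_0(s)\sqrt{s+1/2}\big)$ is concave. It tends to
$\log\sqrt{2/\pi}$ at infinity, so it is nondecreasing, and we obtain the known
inequality
\begin{equation}\label{eq:c0}
c_0(s)\leq\sqrt{2/\pi}\,(s+\tfrac12)^{-1/2}.
\end{equation}

For $2\leq s\leq7$ put
\[
L(s)=\log(2c_0(s))+\log\Big(1+\frac{2s}{s+2}\Big(1-\frac34\Big(\frac4s\Big)^q\Big)\Big).
\]
As $4/\sqrt7>\sqrt2$, only $k=0,\pm1$ contribute to $F(s)$ in this range. So
\begin{equation}\label{eq:FL}
2F(s)=e^{L(s)}\qquad\text{if } 2\leq s\leq7\text{ and }\psi(2/\sqrt s)>0 .
\end{equation}

\begin{lemma}\label{lem:concave}
The function $L$ is concave on $[2,7]$. Moreover,
\begin{enumerate}
\item[(a)] $L\leq0$ on $[5,7]$, and $L(s)\leq0.005\,(s-4)$ on $[4,5]$;
\item[(b)] $L\leq0.007$ on $[\frac83,4]$, and $L\leq0.008$ on $[2,4]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=2/s\in[\frac27,1]$ and $y=\frac32(2t)^q<3$. Then
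\[
L(s)=\log(2c_0(s))-\log(s+2)+\log Q(s),\qquad Q(s)=3s+2-sy=s(3+t-y).
\]
One has $Q'=3-y+qy$ and $Q''=q(1-q)y/s$. Using $X^2\geq2X-1$ and $q+q^2>0.587$ we
get
\[
-s^2(\log Q)''=\Big(\frac{3-y+qy}{3+t-y}\Big)^2-\frac{q(1-q)y}{3+t-y}
\geq1+\frac{0.587\,y-2t}{3+t-y}.
\]
The right-hand side increases with $y$, because $0.587(3+t)>2t$. The function
$y-t$ is concave in $t$. It is at least $\frac32\sqrt{4/7}-\frac27>0.848$ at
$t=\frac27$, and at least $1$ at $t=1$. Thus $y\geq t+0.848$, and by
\eqref{eq:c0der},
\[
s^2L''(s)\leq\Big[\frac1{2(1+t/4)^2}+\frac1{(1+t)^2}\Big]
-\Big[1+\frac{0.587(t+0.848)-2t}{2.152}\Big].
\]
This bound is convex in $t$. It is less than $1.041-1.043$ at $t=\frac27$ and
less than $0.57-0.574$ at $t=1$. Therefore $L''<0$.

(a) We have $c_0(4)=\frac38$, hence $L(4)=0$, and by \eqref{eq:c0der},
\[
L'(4)=\frac7{12}-\log2+\frac1{48}+\frac{3q}{16}\leq\frac{67}{96}-\log2<0.005 .
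\]
Since $q\leq\frac12$,
\[
e^{L(5)}\leq\frac{32}{15\pi}\Big(1+\frac{10}7\Big(1-\frac3{2\sqrt5}\Big)\Big)
=0.998\ldots<1 .
\]
Both claims now follow from concavity.

(b) For $s\leq4$ the value $L(s)$ is nonincreasing in $p$, so let $p=p_*$. With
$\beta=\frac34(\frac43)^{p_*/2}=0.845114\ldots$ we have
\begin{align*}
L(3)&=\log\Big(\frac8{3\pi}\Big(1+\frac65(1-\beta)\Big)\Big)=0.0065\ldots,\\
L'(3)&=\log2-\frac56+\frac{\frac4{25}(1-\beta)+\frac15p_*\beta}{1+\frac65(1-\beta)}
=-0.00097\ldots
\end{align*}
By concavity $L(s)\leq0.0066+0.001\,(3-s)_+$, which gives (b).
\end{proof}

The next lemma quantifies the gain from the small coefficients.

\begin{lemma}\label{lem:small}
For all $s\geq7$ one has $2F(s)\leq e^{-0.021}$.
\end{lemma}

\begin{proof}
Let $h=2/\sqrt s<0.76$, and for $t\geq0$ put
\[
G(t)=\frac{\max\{1-\frac34t,\ \frac{17}{20}-\frac35t,\ 0\}}{1+t^2/2},
\qquad W(h)=1+2\sum_{k\geq1}G(kh).
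\]
The numerator interpolates $\psi$ linearly at $0$, $1$ and $\frac{17}{12}>\sqrt2$,
so it dominates $\psi$. If $k\geq1$ and $\psi(kh)>0$, then $k<\sqrt{s/2}<s/2$, and
\[
\frac{c_0(s)}{c_k(s)}=\prod_{j=1}^k\Big(1+\frac{2j-1}{s/2-j+1}\Big)
\geq1+\frac{2k^2}s=1+\frac{(kh)^2}2 .
\]
Together with \eqref{eq:c0} and $\sqrt{1+h^2/8}\geq1+h^2/17$ this shows that
\[
F(s)\leq c_0(s)W(h)\leq\frac{hW(h)}{\sqrt{2\pi}\,(1+h^2/17)} .
\]
Now $1.227/17>0.072$ and $2\cdot1.227/\sqrt{2\pi}<0.9791<e^{-0.021}$. So it is
enough to prove that
\begin{equation}\label{eq:W}
hW(h)-0.072\,h^2\leq1.227,\qquad 0<h\leq0.76 .
\end{equation}

On $(0,1)$ we have
\[
G'(t)=-\frac{3+4t-\frac32t^2}{(2+t^2)^2}\in[-1,0],\qquad
G''(t)=\frac{-3t^3+12t^2+18t-8}{(2+t^2)^3}.
\]
The numerator of $G''$ increases on $(0,1)$ and vanishes at a point $t_0<0.4$. On
$[\sqrt{2/3},\infty)$ the function $G$ is a product of two nonnegative,
nonincreasing convex functions. Hence $G$ is concave on $[0,t_0]$ and convex on
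$[t_0,\infty)$, and the positive part of the measure $dG'$ on $(0,\infty)$ has mass
$|G'(t_0)|\leq1$. Elementary integration over $[0,1]$ and $[1,\frac{17}{12}]$ gives
$\int_0^\infty G=0.56632\ldots+0.03164\ldots<0.598$. By the error formula for the
trapezoidal rule,
\[
hW(h)=2\int_0^\infty G+\sum_{k\geq0}\int_{kh}^{(k+1)h}(t-kh)(kh+h-t)\,dG'(t)
\leq1.196+\frac{h^2}4 .
\]
This proves \eqref{eq:W} for $h\leq0.4$.

On $[0.4,0.76]$ the function $W$ is convex. At $h=0.4$, $0.5$, $0.6$, $0.7$, $0.76$
its values are less than $3.054$, $2.445$, $2.084$, $1.774$, $1.668$, respectively.
So $W$ has the following affine majorants $\ell$.
\[
\begin{array}{c|c|c}
\text{interval}&\ell(h)&\max\,\big(h\ell(h)-0.072\,h^2\big)\\ \hline
{[0.4,\,0.5]}&5.49-6.09\,h&1.2228\ldots\\
{[0.5,\,0.6]}&4.25-3.61\,h&1.2264\ldots\\
{[0.6,\,0.7]}&3.944-3.1\,h&1.2259\ldots\\
{[0.7,\,0.76]}&3.006-1.76\,h&1.2263\ldots
\end{array}
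\]
The maximum is attained at the vertex of the parabola in the first three rows, and
at $h=0.76$ in the last. This completes the proof of \eqref{eq:W}.
\end{proof}

Three large coefficients are handled by a bound of Littlewood--Offord type, in the
spirit of \cite{Erdos}.

\begin{lemma}\label{lem:three}
If $x_1\geq x_2\geq x_3\geq1/\sqrt7$ and $x_1^2+x_2^2+x_3^2\geq\frac34$, then
\[
g(y):=\E\psi(y+r_1x_1+r_2x_2+r_3x_3)\leq\tfrac12\qquad\text{for all }y\in\R .
\]
\end{lemma}

\begin{proof}
The function $g$ is convex between consecutive points of the form
$\sum_{n\leq3}\varepsilon_nx_n$ with $\varepsilon_n=\pm1$, and it decreases away from
them on the two outer half-lines. So we may take $y$ to be such a point. With
$d_n=2x_n$ we then have
\[
8g(y)=\sum_{I\subseteq\{1,2,3\}}\psi\Big(\sum_{n\in I}\varepsilon_nd_n\Big)
=1+\psi(d_1)+\psi(d_2)+\psi(d_3)+R,
\]
where $R$ collects the terms with $|I|\geq2$. A sum of two of the $d_n$ exceeds
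$\sqrt2$. Thus $R=0$ if the three signs agree. Otherwise
$\varepsilon_j=\varepsilon_k=-\varepsilon_i$ with $\{i,j,k\}=\{1,2,3\}$, and
\[
R=\psi(d_i-d_j)+\psi(d_i-d_k)+\psi(d_j+d_k-d_i).
\]
Each of $d_i,d_j,d_k$ is a sum of two or three of these arguments, so
$R\leq2+\psi(d_1)$ by \eqref{eq:sub} and $\psi\leq 1$. In both cases
\[
8g(y)\leq3+H(d_1^2,d_2^2,d_3^2),\qquad
H(t)=2\psi(\sqrt{t_1})+\psi(\sqrt{t_2})+\psi(\sqrt{t_3}).
\]

We must show that $H(t)\leq1$ if $t_1\geq t_2\geq t_3\geq\frac47$ and
$t_1+t_2+t_3\geq3$. The function $H$ is convex, and nonincreasing in each variable.
Shrinking the numbers $t_n-\frac47$ by a common factor, we reduce to
$t_1+t_2+t_3=3$. This leaves the triangle with vertices $(1,1,1)$,
$(\frac{17}{14},\frac{17}{14},\frac47)$ and $(\frac{13}7,\frac47,\frac47)$. At the
first vertex $H=1$. Since $(\frac{17}{14})^q>1.083$, $(\frac{13}7)^q>1.25$ and
$(\frac47)^q>0.755$, the values at the other two are at most $0.997$ and $0.993$.
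\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trunc}]
As $\psi$ is bounded and continuous, it suffices to treat finite sums, with
$x_1\geq\dots\geq x_N>0$. We use induction on $N$. (An induction is also used for
large coefficients in the unweighted case; see \cite{NP}.)

By \eqref{eq:sub}, $\psi(y+x_1)+\psi(y-x_1)\leq1+\psi(2x_1)$ for all $y$. If
$\psi(2x_1)=0$, we conclude by conditioning on $r_2,\dots,r_N$. This covers $N=1$.
From now on let $\psi(2x_1)>0$. Then $x_1<1/\sqrt2$, and $\psi(2x_n)>0$ for all $n$.

Let $m$ be the number of indices with $x_n^2\geq\frac17$, and let
$b=\sum_{n\leq m}x_n^2$. If $m=0$, the claim follows from \eqref{eq:holder} and
Lemma \ref{lem:small}. Otherwise $s=m/b$ is the mean of the numbers
$x_n^{-2}\in[2,7]$, $n\leq m$, with weights $x_n^2/b$. By \eqref{eq:holder},
\eqref{eq:FL}, Lemma \ref{lem:small} and the concavity of $L$,
\[
2\,\E\psi(\xi)\leq\exp\big(bL(s)-0.021(1-b)\big).
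\]
Note that $m\leq s$. By Lemma \ref{lem:concave} the exponent is nonpositive in each
of the following cases.
\begin{itemize}
\item If $s\geq5$, then $L(s)\leq0$.
\item If $4\leq s<5$, then $m\leq4$ and $bL(s)\leq0.005(m-4b)\leq0.02(1-b)$.
\item If $s<4$ and $m=1$, then $b<\frac12$ and $bL(s)\leq0.008(1-b)$.
\item If $s<4$, $m=2$ and $b\leq\frac34$, then $s\geq\frac83$ and
$bL(s)\leq0.007\,b\leq0.021(1-b)$.
\end{itemize}
In the remaining cases $m\in\{2,3\}$ and $b>\frac34$. If $m=3$, we condition on
$(r_n)_{n\geq4}$ and apply Lemma \ref{lem:three}.

Finally let $m=2$ and $b>\frac34$. Put
\begin{equation}\label{eq:notation}
\eta=\sum_{n\geq3}r_nx_n,\qquad \zeta=(x_1-x_2)r_1+\eta,\qquad
\tau=\|\eta\|_2,\qquad \sigma=\|\zeta\|_2 .
\end{equation}
Then $0<\tau<\frac12$ and $\tau\leq\sigma\leq1$. Conditioning on $r_1r_2$ gives
\begin{equation}\label{eq:split}
2\,\E\psi(\xi)=\E\psi(\zeta)+\E\psi(x_1+x_2+\eta).
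\end{equation}
By convexity $\psi(\sigma t)\leq1-\sigma+\sigma\psi(t)$. The induction hypothesis,
applied to $\zeta/\sigma$, therefore yields
$\E\psi(\zeta)\leq1-\sigma/2\leq1-\tau/2$. Next, $x_1\geq x_2>\frac12$, so
\[
0<\rho:=\sqrt2-x_1-x_2=\sum_{n=1}^2\frac{\frac12-x_n^2}{\frac1{\sqrt2}+x_n}
\leq\frac{\tau^2}{\frac1{\sqrt2}+\frac12}\leq(\sqrt2-1)\tau .
\]
In particular $\max\{\rho,|\eta|\}\leq\frac\tau2+\frac{\eta^2}{2\tau}$, and the
right-hand side has expectation $\tau$. Since $\psi(t)\leq(1-t/\sqrt2)_+$ on $\R$
and $\eta$ is symmetric,
\[
\E\psi(x_1+x_2+\eta)\leq\frac{\E(\rho-\eta)_+}{\sqrt2}
=\frac{\rho+\E\max\{\rho,|\eta|\}}{2\sqrt2}\leq\frac\tau2 .
\]
Thus the right-hand side of \eqref{eq:split} is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\|x\|=1$. For any $p>0$, the level sets $A_u=\{|w|^p>u\}$ satisfy
\begin{equation}\label{eq:layer}
\|w\xi\|_p^p=\int_0^\infty\E\big(\one_{A_u}|\xi|^p\big)\,du,\quad
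\int_{1/2}^1w^*(t)^p\,dt=\int_0^\infty\big(\P(A_u)-\tfrac12\big)_+\,du .
\end{equation}
So \eqref{eq:main} follows once these sets are shown to satisfy
\begin{equation}\label{eq:sets}
\E\big(\one_A|\xi|^p\big)\geq K\big(\P(A)-\tfrac12\big).
\end{equation}

Let $Z_p=\min\{|\xi|^p/K_p,1\}$. If $p_*\leq p\leq1$, then $Z_p=1-\psi(\xi)$, and
Proposition \ref{prop:trunc} gives $\E Z_p\geq\frac12$. If $p<p_*$, the same bound
holds because $Z_p=\min\{|\xi|/\sqrt2,1\}^p\geq Z_{p_*}$. Hence, for every event $A$,
\[
K_p^{-1}\,\E\big(\one_A|\xi|^p\big)\geq\E(\one_AZ_p)\geq\E Z_p-\P(\O\setminus A)
\geq\P(A)-\tfrac12 .
\]
This proves \eqref{eq:main} with $K=K_p$.

We turn to optimality. The variable
$U=\frac14(1+r_1r_2)+\sum_{n\geq3}2^{-n}(1+r_n)$ is uniform on $(0,1)$, and
$|r_1+r_2|=2\cdot\one_{\{U>1/2\}}$ almost surely. Given $w^*$, the weight $w=w^*(U)$
has this rearrangement, and for every $p>0$,
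\begin{equation}\label{eq:example}
\Big\|w\,\frac{r_1+r_2}{\sqrt2}\Big\|_p^p=2^{p/2}\int_{1/2}^1w^*(t)^p\,dt .
\end{equation}
This gives the statement on equality, and shows that $K\leq2^{p/2}$ is necessary.
For $\xi=\frac12(r_1+r_2+r_3+r_4)$ and $w=\one_{\{|\xi|\leq1\}}$ we have
$\|w\xi\|_p^p=\frac12$, while the integral in \eqref{eq:main} equals
$\frac78-\frac12=\frac38$. So $K\leq\frac43$ is necessary as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:near}]
The last assertion follows from \eqref{eq:example}. Suppose that the first one
fails. By \eqref{eq:layer} there is a sequence of pairs $(\xi,A)$ with $\|x\|=1$ which
violate \eqref{eq:sets} and for which $\frac12<\P(A)\to\frac12$. We omit the index of
this sequence and take all limits along it. After relabelling the $r_n$ and changing
their signs, we may assume that $x_1\geq x_2\geq x_3\geq|x_n|$ for $n\geq4$. Passing
to a subsequence, let $x_n\to a_n$ for $n=1,2,3$.

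Since $\E(\one_A|\xi|^p)\to0$, we have $\liminf\P(|\xi|\leq t)\geq\frac12$ for every
$t>0$. If $x_3>t$, the vectors $\varepsilon\in\{-1,1\}^3$ for which
$\sum_{n\leq3}\varepsilon_nx_n$ lies in a given interval of length $2t$ form an
antichain, so $\P(|\xi|\leq t)\leq\frac38$ (cf.\ \cite{Erdos}). Hence $a_3=0$. By the
central limit theorem $\xi$ converges in law to
$a_1r_1+a_2r_2+(1-a_1^2-a_2^2)^{1/2}\gamma$, where $\gamma$ is an independent standard
Gaussian variable. The limit has an atom at $0$, which forces $a_1=a_2=1/\sqrt2$. In
the notation \eqref{eq:notation} this means that $\tau\leq\sigma\to0$.

Let $D=\{r_1=r_2\}$ and $\alpha=\P(A\cap D)$. Then
\[
0<\P(A)-\tfrac12\leq\alpha\leq\E\big(\one_A|\xi|^p\big)+\P(D\cap\{|\xi|<1\})\to0,
\]
and, as \eqref{eq:sets} fails,
\begin{equation}\label{eq:fail}
\E\big(\one_A|\xi|^p\big)<K\alpha .
\end{equation}
Conditionally on $\O\setminus D$, the sum $\xi$ has the law of $\zeta$. From
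$\E\zeta^4\leq3\sigma^4$ and the Paley--Zygmund inequality we get
$\P(|\zeta|\geq\sigma/2)\geq\frac3{16}$. The part of $\O\setminus D$ outside $A$ has
probability at most $\alpha$. So, as soon as $\alpha\leq\frac1{32}$,
\begin{equation}\label{eq:gain}
\E\big(\one_{A\setminus D}|\xi|^p\big)\geq\tfrac1{16}(\sigma/2)^p .
\end{equation}
Because $2-(x_1+x_2)^2=\sigma^2+\tau^2$, we have $|\xi|\geq\sqrt2-2\sigma-|\eta|$ on
$D$. Also $(\sqrt2-t)_+^p\geq2^{p/2}-C't$ for $t\geq0$, with $C'=C'(p)$. H\"older's
inequality and the unweighted Khintchine inequality for $\|\eta\|_{p+1}$ now give,
with $C=C(p)$,
\begin{equation}\label{eq:loss}
\E\big(\one_{A\cap D}|\xi|^p\big)\geq2^{p/2}\alpha-C\sigma\alpha^{p/(p+1)} .
\end{equation}

If $p\leq1$, then $\sigma^p\geq\sigma$. Adding \eqref{eq:gain} and \eqref{eq:loss} we
eventually get $\E(\one_A|\xi|^p)\geq2^{p/2}\alpha$, contrary to \eqref{eq:fail}. If
$p>1$, then \eqref{eq:fail} and \eqref{eq:gain} give $\sigma=O(\alpha^{1/p})$. Since
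$\frac1p+\frac p{p+1}>1$, the right-hand side of \eqref{eq:loss} is
$(2^{p/2}-o(1))\alpha$, which again contradicts \eqref{eq:fail}.
\end{proof}

\begin{remark} \
\begin{enumerate}
\item For all $p\geq1$, Theorem \ref{thm:main} gives
\[
\|w\xi\|_p\geq\|w\xi\|_1\geq\frac43\,\|x\|\int_{1/2}^1w^*(t)\,dt .
\]
The upper estimate in \cite{Ver} follows from H\"older's inequality, and we do not
change it. Thus the two-sided estimate of \cite{Ver} is recovered for all
$0<p<\infty$, with $1/2$ in place of $2/3$.

\item For $p>1$ one cannot take $K=2^{p/2}$ in Theorem \ref{thm:near}. Let $\|x\|=1$,
$x_1=x_2>0$, $x_3=\tau$ and $x_n=0$ for $n\geq4$. Let $A$ be the union of
$\{r_1\neq r_2\}$ and a subset of $\{r_1=r_2=-r_3\}$ of probability
$\delta\in(0,\frac14]$. For small $\tau>0$,
\[
\E\big(\one_A|\xi|^p\big)=\tfrac12\tau^p+\delta\big(\sqrt{2-2\tau^2}-\tau\big)^p
<2^{p/2}\delta .
\]

\item We have not determined the best constant in \eqref{eq:main} over all weights
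when $p>1$. It does not stay equal to $4/3$: for $p=2$ it is at most $1$, as
$\xi=r_1+r_2+r_3$ and $w=\one_{\{|\xi|=1\}}$ show.

\item Theorem \ref{thm:main} holds with the same constant for coefficients in a
Hilbert space, and in particular for complex coefficients. Let $\sum_n\|x_n\|^2=1$,
let $\gamma(\cdot)$ be an independent isonormal Gaussian process on the underlying
real space, and let $m_p$ be the $p$-th absolute moment of a standard Gaussian
variable. Apply the theorem to the coefficients $\gamma(x_n)$ and average. The
left-hand side becomes $m_p\E\|w\xi\|^p$. On the right,
$\E(\sum_n\gamma(x_n)^2)^{p/2}\geq m_p$ by the concavity of $t^{p/2}$, used with the
weights $\|x_n\|^2$.
\end{enumerate}
\end{remark}

\end{document}
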